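# Local minimax rates in Gaussian mixtures with equal proportions and a nuisance variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the local minimax rates of estimation in univariate Gaussian mixtures with a fixed number of components, equal mixing proportions and a common unknown variance. Every pattern of coincidences among the means is covered. With known variance, a cluster of $k$ means is estimable at the rate $N^{-1/(2k)}$. With unknown variance, the exponent is an explicit function of $k$ and of the size of the smallest cluster, however distant that cluster may be. For example, five coincident means accompanied by two other coincident means have the rate $N^{-3/32}$. The maximum likelihood estimator over a compact parameter set attains all these rates, without logarithmic loss and without knowledge of the clusters. The rates are also found when the variance is known to a prescribed polynomial accuracy. If no cluster is a singleton, the accuracy needed to recover the known-variance rate for a cluster of size $k\ge3$ is exactly $N^{-(k+1)/(4k)}$.

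*AMS subject classifications:* Primary 62F12, 62C20; secondary 44A60.
*Keywords and phrases:* Gaussian mixture models, known proportions, nuisance parameter, local minimax rate.

## 1. Introduction

The difficult parameter values of a finite mixture are those at which several components coincide. We ask what can be learned near such values when the proportions are known and the components share a nuisance parameter. Let $Z_1,\dots,Z_N$ be i.i.d. with density

$$g(z|\theta,\eta)=\frac1K\sum_{i=1}^K\phi_\eta(z-\theta_i),\qquad \theta_1\le\dots\le\theta_K,\tag{1.1}$$

where $\phi_\eta$ is the centered normal density with variance $\eta$, and $K$ is fixed.

Sengupta and Mazumder [12], following Goffinet et al. [6], used the case $K=2$ to describe the values of a signal in a window containing a jump. Their projected likelihood contrast replaces the nuisance parameter by a preliminary estimate. They found that it degenerates under homogeneity in the model (1.1), where a change of variance imitates a splitting of the means. A window made of $K$ equal stretches leads to general $K$, and flat parts of the signal then produce clusters of equal means. Two questions arise. How well can each cluster be resolved? How accurately must the variance be known before it stops interfering?

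The earlier work on rates is as follows. For free proportions, the subject begins with Chen [2]. Heinrich and Kahn [7] found the local minimax rates in the absence of a nuisance parameter. Wu and Yang [15] obtained the global rate $N^{-1/(4K)}$ with unknown variance. They also gave an upper bound for clustered means in that case, and noted that they had no matching lower bound. Bui [1] treats global rates with an unknown covariance matrix. For equal proportions and a *known* kernel, Hundrieser et al. [8] proved that a cluster of size $k$ has the local rate $N^{-1/(2k)}$, whatever the other clusters are. This is the result closest to ours. For equal proportions and unknown variance, the rate $N^{-1/8}$ is known for $K=2$, up to logarithms (Feller et al. [4], Manole and Ho [11]). Lindberg et al. [9] study the moment equations at generic parameter values. To our knowledge, the local rates in (1.1) have not been determined for general $K$.

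We show that an unknown variance couples the clusters. The smallest cluster fixes the accuracy with which $\eta$ can be estimated. A larger cluster can amplify the remaining error by arranging its means on two different scales. The resulting exponents need not be reciprocals of integers.

The proofs use several established ideas. Testing a difference of distributions against a polynomial of matching sign goes back to Chebyshev, Markov and Stieltjes; see Lindsay [10] and Wu and Yang [15] for moment methods in mixtures. Separation of scales along a sequence is used in [7]. Local entropy bounds for mixtures appear in Gassiat and van Handel [5] and, through moments, in Doss et al. [3]. The main new ingredient is a sharp inequality that involves the moment error and the variance error separately.

Section 2 states this inequality and the main theorem. Section 3 works out particular cases. The proofs are in the Appendix.

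## 2. Large sample behavior of the minimax risk

Define the nondecreasing sequence

$$r_k=\begin{cases}2k,&k=1,2,\\ 2k-2,&k=3,4,\\ 2k-4,&k\ge5.\end{cases}\tag{2.1}$$

Let $\mathcal A_k$ consist of those integer pairs $(m,T)$ in the following list that have $m\ge3$:

$$(k-1,\,k+1);\qquad (k-2,\,k+2)\ \text{ if $k$ is even};\qquad (m,\,2k-m-2)\ \text{ for } m\le k-4.\tag{2.2}$$

Thus $\mathcal A_k$ is empty for $k\le3$. For $0<\lambda\le1$ put $\alpha(1,\lambda)=1$ and

$$\alpha(k,\lambda)=\min\left\{\frac1k,\ \frac\lambda2,\ \min_{(m,T)\in\mathcal A_k}\frac{m-2+\lambda(T-m)}{m(T-2)}\right\},\qquad k\ge2.\tag{2.3}$$

We first compare two versions of one cluster whose variances differ by $s\ge0$. For nondecreasing vectors $u,v\in\mathbb R^k$ and a standard normal variable $\xi$, write

$$\nu(P)=\sum_{i=1}^k\big\{P(v_i)-EP(u_i+\sqrt s\,\xi)\big\},\qquad \Delta=\max_{n\le2k}|\nu(x^n)|,\qquad W=\max_i|u_i-v_i|.\tag{2.4}$$

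**Proposition 2.1.** *There is a constant $C=C(k)$ such that, for $u,v\in[-1,1]^k$ and $0\le s\le1$,*

(i) $s^{r_k/2}\le C\Delta$;

(ii) $\displaystyle W\le C\Big\{\Delta^{1/k}+\sqrt s+\sum_{(m,T)\in\mathcal A_k}\big(\Delta^{m-2}s^{T-m}\big)^{1/(m(T-2))}\Big\}$.

*In the opposite direction:*

(iii) *With $s=1$, there are $u,v\in\mathbb R^k$ such that $\nu(x^n)=0$ for $n<r_k$, and $W>0$ if $k\ge2$.*

(iv) *For each $(m,T)\in\mathcal A_k$ and all small $s>0$, there are $u,v$, bounded as $s\to0$, such that $\nu(x^n)=0$ for $n<T$, $\nu(x^n)=O(s)$ for every fixed $n$, and $W\ge cs^{1/m}$ with $c>0$ fixed.*

The pairs $(m,T)$ have a geometric meaning. Put $m$ means in a group of width $W$ and the other $k-m$ at distances of order $L\gg W$. The variance error at the outer means can offset a displacement of the inner ones when $W^m\asymp sL^{m-2}$. The first moment that cannot be matched has order $T$, and its discrepancy is of size $sL^{T-2}$. Eliminating $L$ gives the corresponding term in (ii).

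We now return to (1.1). Write $\vartheta=(\theta,\eta)$, fix $M>1$, and let

$$\mathcal T=\{\vartheta:\ -M\le\theta_1\le\dots\le\theta_K\le M,\ \ 1/M\le\eta\le M\}.$$

Fix $(\theta^0,\eta_0)\in\mathcal T$ with $\max_i|\theta^0_i|<M$ and $1/M<\eta_0<M$. Let $\mu_1,\dots,\mu_p$ be the distinct entries of $\theta^0$, with multiplicities $k_1,\dots,k_p$, and put $h=\min_ak_a$. The loss for the $a$-th cluster is

$$d_a(\hat\theta,\theta)=\max\{|\hat\theta_i-\theta_i|:\ \theta_i^0=\mu_a\}.$$

For $0\le\lambda\le1$ consider the neighborhoods

$$\mathcal B_N=\{\vartheta\in\mathcal T:\ \max_i|\theta_i-\theta^0_i|\le\rho,\ \ |\eta-\eta_0|\le\rho N^{-\lambda/2}\}.$$

The main case is $\lambda=0$, in which the variance is unknown. The maximum likelihood estimator (MLE) then means any measurable maximizer of the likelihood over all of $\mathcal T$. For $\lambda>0$ the variance is known approximately, and the maximization over $\mathcal T$ is subject to $|\eta-\eta_0|\le\rho N^{-\lambda/2}$.

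**Theorem 2.2.** *Let $\rho>0$ be sufficiently small, and put $\lambda_*=\max(\lambda,2/r_h)$. As $N\to\infty$,*

$$\inf_{\hat\eta}\sup_{\vartheta\in\mathcal B_N}E_\vartheta|\hat\eta-\eta|\asymp N^{-\lambda_*/2},\qquad \inf_{\hat\theta}\sup_{\vartheta\in\mathcal B_N}E_\vartheta\,d_a(\hat\theta,\theta)\asymp N^{-\alpha(k_a,\lambda_*)/2}\tag{2.5}$$

*for $a=1,\dots,p$. The infima are over all estimators, and the MLE attains all these rates simultaneously. The implied constants depend only on $K,M,\theta^0,\eta_0,\rho$ and $\lambda$.*

## 3. The rates in particular cases

### 3.1. Unknown variance

Take $\lambda=0$. The variance is then estimable at the rate $N^{-1/r_h}$. Table 1 gives the exponents for the means. Its first row agrees with the known-variance exponents of [8].

**Table 1.** *The exponent $\gamma$ in the local minimax rate $N^{-\gamma}$ for a cluster of size $k$, when the smallest cluster has size $h\le k$*

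| $h$ | $k=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|
| 1 | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 | 1/14 | 1/16 |
| 2 or 3 | 1/8 | 1/8 | 1/9 | 3/32 | 2/25 | 5/72 | 3/49 |
| 4 or 5 | | | 1/12 | 1/12 | 5/72 | 7/108 | 1/18 |
| 6 | | | | | 1/16 | 5/84 | 5/96 |

At a homogeneous point, $h=k=K$. Since $T\le r_k$ on $\mathcal A_k$, formula (2.3) gives $\alpha(k,2/r_k)=1/r_k$. For $K=2$ this is the rate $N^{-1/8}$ mentioned in the Introduction. The terms indexed by $\mathcal A_k$ therefore matter only when there is outside information about the variance, such as a smaller cluster.

### 3.2. Approximately known variance

**Corollary 3.1.** (i) *For $k\ge3$, $\alpha(k,\lambda)=1/k$ if and only if $\lambda\ge(k+1)/(2k)$. For $k=2$ the condition is $\lambda=1$.*

(ii) *For fixed $\lambda\in(0,1]$,*

$$\lim_{k\to\infty}k\,\alpha(k,\lambda)=\begin{cases}\frac12+\sqrt{\lambda(1-\lambda)},&\lambda\le\frac12,\\ 1,&\lambda\ge\frac12.\end{cases}$$

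*Proof.* Part (i) is immediate for $k\le3$. For $k\ge4$ the pair $(k-1,k+1)$ contributes $(k-3+2\lambda)/(k-1)^2$, which is at least $1/k$ exactly under the stated condition. The other terms are nondecreasing in $\lambda$. At $\lambda=1/2$ they equal $1/4$, $1/k$ or $(k-3)/\{m(2k-4-m)\}$ with $m\le k-4$, and all of these are at least $1/k$.

For (ii), $k$ times the term of either of the first two pairs in (2.2) tends to 1. In the third family, $k$ times the term tends to $\lambda/x+(1-\lambda)/(2-x)$ if $m/k\to x\in(0,1]$. It tends to infinity if $m/k\to0$, since the term is at least $\lambda/m$. Minimizing over $x$ gives the result. ∎

If $h\ge2$, then $2/r_h\le1/2$. Hence an unknown variance is harmless for a cluster of size $k\ge2$ if and only if some cluster is a singleton. Otherwise, for $k\ge3$, the variance must be known to within $O(N^{-(k+1)/(4k)})$. In particular, the accuracy $N^{-1/4}$ that is often asked of a nuisance estimate is then insufficient for any estimator.

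### 3.3. Multivariate observations

**Corollary 3.2.** *Consider (1.1) in a fixed dimension $d$, with an unknown common covariance matrix $\Sigma$. Let $d_a$ be the largest Euclidean error in the $a$-th cluster under the best matching of its means. On a sufficiently small neighborhood of any $(\theta^0,\Sigma_0)$ with $\Sigma_0$ positive definite, the minimax rate is $N^{-1/r_h}$ for $\Sigma$ and $N^{-\alpha(k_a,2/r_h)/2}$ for the $a$-th cluster.*

For $d>1$ we prove the upper bound with a moment estimator, and make no claim about the MLE.

## Appendix: Proofs

We write $A\lesssim B$ for $A\le CB$, and $A\ll B$ for $A/B\to0$ along a sequence.

### A.1. Sign polynomials and Proposition 2.1(i)

By continuity it suffices to prove (i) and (ii) for $s>0$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put

$$F(x)=\sum_i\Phi\big((x-u_i)/\sqrt s\big),\qquad V(x)=\#\{i:v_i\le x\},\qquad D=F-V.$$

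Integration by parts gives $\nu(P)=\int P'D$. Hence, if $R$ has degree less than $2k$, leading coefficient $\pm1$ and bounded roots,

$$\Big|\int RD\Big|\lesssim\Delta.\tag{A.1}$$

On an interval of length $w$, a set of measure at least $w/2$ lies at distance at least $w/(4n)$ from any $n$ given points. Hence

$$\int_{x_0}^{x_0+w}\prod_{l=1}^n|x-z_l|\,dx\gtrsim w^{n+1}.\tag{A.2}$$

**Lemma A.1.** *If $k\ge2$, $a\le b$ and $F(a)+F(b)=2$, then $F'(a)\le F'(b)$.*

*Proof.* We may take $s=1$, $a=-w$ and $b=w>0$. Put

$$G(x)=\Phi(w-x)+\Phi(-w-x),\qquad \psi(x)=\phi(x-w)-\phi(x+w).$$

We know that $\sum_iG(u_i)=2$ and must show that $\sum_i\psi(u_i)\ge0$. The function $G$ is positive and strictly decreasing, with $G(-x)=2-G(x)$. The function $\psi$ is odd and is positive on $(0,\infty)$. Both vanish at $+\infty$, and $\psi'/G'=x\tanh(wx)-w$ increases on $(0,\infty)$. The ratio $\psi(x)/G(x)$ is the average of $\psi'/G'$ over $(x,\infty)$ with weight $-G'$, so it too increases on $(0,\infty)$.

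If $u_1\ge0$ there is nothing to prove. If $u_1=-c<0$, then $\sum_{i\ge2}G(u_i)=G(c)$, so $u_i\ge c$ for $i\ge2$. Therefore

$$\sum_{i\ge2}\psi(u_i)\ge\frac{\psi(c)}{G(c)}\sum_{i\ge2}G(u_i)=-\psi(u_1).\qquad∎$$

Let $y_i=F^{-1}(i)$, with $y_0=-\infty$ and $y_k=\infty$. Let $v_i^*$ be the point of $[y_{i-1},y_i]$ nearest to $v_i$. On $(y_{i-1},y_i)$, the function $D$ is positive to the left of $v_i^*$ and negative to its right. Denote the list $v_1^*,y_1,v_2^*,\dots,y_{k-1},v_k^*$ by $z_1\le\dots\le z_{2k-1}$. Then $S(x)=\prod_l(z_l-x)$ satisfies $SD\ge0$.

For $k\ge2$ put $a=v_1^*$ and $b=F^{-1}(2-F(a))$, so that $a\le y_1\le b<y_2$. The next lemma allows us to lower the degree of $S$.

**Lemma A.2.** *Suppose that $k=2$, or that $k\ge3$ and $v_3\ge y_2$. If $B$ is nonnegative, nonincreasing and of polynomial growth on $(-\infty,y_2)$, then*

$$\int_{-\infty}^{y_2}(a-x)(b-x)B(x)D(x)\,dx\ge0.$$

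*Proof.* Let $P'=(a-x)(b-x)B$ and $V_0=1_{[a,\infty)}+1_{[b,\infty)}$. To the left of $a$ we have $V=V_0=0$. If $a<b$, then $a=v_1$, so $V\ge1=V_0$ on $(a,b)$. On $(b,y_2)$ we have $V\le2=V_0$. Thus $P'(V_0-V)\ge0$ on $(-\infty,y_2)$. It remains to consider

$$\int_{-\infty}^{y_2}P'(F-V_0)=\int_0^1\{P(a)+P(b)-P(a_t)-P(b_t)\}\,dt,$$

where $a_t=F^{-1}(t)$ and $b_t=F^{-1}(2-t)$. These two points move in opposite directions and equal $a$ and $b$ at $t=F(a)$. By Lemma A.1, $b_t$ moves no faster than $a_t$. Hence $\beta=|b_t-b|$ is at most $\gamma=|a_t-a|$.

Put $w=b-a$. If $a_t\le a$, then

$$P(a)-P(a_t)=\int_0^\gamma x(w+x)B(a-x)\,dx\ge\int_0^\beta x(w+x)B(b+x)\,dx=P(b_t)-P(b).$$

If $a_t>a$, then $a_t\le b_t$ gives $\beta+\gamma\le w$. So $a+x\le b-x$ for $x\le\beta$, and

$$P(a)-P(a_t)=\int_0^\gamma x(w-x)B(a+x)\,dx\ge\int_0^\beta x(w-x)B(b-x)\,dx=P(b_t)-P(b).\qquad∎$$

For $k\ge3$ define the *left reduction* of $S$ as follows. If $v_3\ge y_2$, replace the roots $z_1,\dots,z_4$ by $a,b$. If $v_3<y_2$, delete the double root $z_4=z_5=y_2$. In both cases the degree falls by two and the sign on $(y_2,\infty)$ is unchanged. In the second case the sign is unchanged everywhere. The *right reduction* is defined by reflection.

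**Lemma A.3.** *There is a polynomial $S_-(x)=\prod(z-x)$, of degree $1$, $2$ or $2k-3$ according as $k=1$, $k=2$ or $k\ge3$, such that $\int S_-BD\ge0$ for every nonnegative nonincreasing $B$ of polynomial growth. Its roots are real and lie within $W+C\sqrt s$ of $[u_1,u_k]$.*

*Proof.* Take $S$, $(a-x)(b-x)$ and the left reduction of $S$, respectively. Whenever $a,b$ are used, the remaining factors are positive and decreasing on $(-\infty,y_2)$, so Lemma A.2 applies there. Everywhere else the integrand is nonnegative. The finite $y_i$ lie within $C\sqrt s$ of $[u_1,u_k]$, and $b=u_1+u_2-a$ if $k=2$. This locates the roots. ∎

*Proof of Proposition 2.1(i).* Let $R$ be $S$ if $k\le2$, its left reduction if $k=3,4$, and the result of both reductions if $k\ge5$. The two reductions involve disjoint sets of roots, since an overlap would require $k=5$, $v_3<y_2$ and $v_3>y_3$. Thus $\deg R=r_k-1$.

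The product $RD$ is nonnegative except possibly on $(-\infty,y_2)$ when $k\ge3$, and on $(y_{k-2},\infty)$ when $k\ge5$. Its integral over each of these half-lines is nonnegative, either pointwise or by Lemma A.2 and its reflection.

Take $i=1$ if $k\le2$, and $i=3$ otherwise. The interval on which $i-\frac34\le F\le i-\frac14$ avoids these half-lines, and $|D|\ge\frac14$ on it. Its length is $\gtrsim\sqrt s$, because $F'\lesssim s^{-1/2}$. By (A.1) and (A.2), $\Delta\gtrsim\int RD\gtrsim s^{r_k/2}$. ∎

### A.2. Proposition 2.1(ii)

Suppose the inequality fails. Then along some sequence of triples $(u,v,s)$ with $s>0$, the expression in braces is $\ll W$. In particular $\sqrt s\ll W$. Passing to a subsequence, we assume that the ratios below converge in $[0,\infty]$ and that all index sets and degrees are constant.

*Step 1: choice of a scale.* Let $|u_{i_0}-v_{i_0}|=W$, and translate so that $u_{i_0}=0$. This changes $\Delta$ by a bounded factor. Sorting the numbers $W+|u_i|$ by order of magnitude gives scales

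$$W=\ell_0\ll\ell_1\ll\dots\ll\ell_q\lesssim1$$

and sets $G_j=\{i:|u_i|\lesssim\ell_j\}$ of consecutive indices. For $j\ge1$ and $i\in G_j\setminus G_{j-1}$ we have $|u_i|\asymp|v_i|\asymp\ell_j$. Put $m_j=|G_j|$, so that $m_q=k$, and define

$$\kappa_0=W^2/s,\qquad \kappa_j=(W/\ell_j)^{m_{j-1}}\ell_j^2/s\quad(1\le j\le q).$$

Let $j$ be the largest index with $\kappa_j\to\infty$, and write $G=G_j$, $m=m_j$ and $\ell=\ell_j$. If $j<q$, put $L=\ell_{j+1}$. In that case

$$(W/L)^mL^2\lesssim s,\tag{A.3}$$

which forces $m\ge3$.

*Step 2: the inner factor.* Call an index $i$ positive if $u_i\le v_i$, and negative otherwise. If $i,i+1\in G$ have different types, then $\max(u_i,v_i)\le\min(u_{i+1},v_{i+1})$. In that case place a root midway between these two numbers. Let $A$ be the polynomial with these roots, say $n-1$ of them, where $1\le n\le m$. Choose its leading coefficient $\pm1$ so that $(v_i-u_i)A\ge0$ between $u_i$ and $v_i$ for every $i\in G$.

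Put $I=\int_{u_{i_0}}^{v_{i_0}}A$. We claim that

$$I\gtrsim W^n,\qquad I\gg s\ell^{n-2}.\tag{A.4}$$

The first bound is (A.2), and it implies the second if $j=0$. If $j\ge1$, at most $m_{j-1}-1$ roots come from two indices of $G_{j-1}$, and all the others have modulus of order $\ell$. Applying (A.2) to the former roots gives

$$I\gtrsim\ell^n(W/\ell)^{m_{j-1}}=\kappa_j\,s\ell^{n-2},$$

as required.

*Step 3: the outer factor.* Suppose $b_-$ indices lie to the left of $G$ and $b_+$ to its right. Split $D=D_-+D_G+D_+$ according to these three groups. We construct a polynomial $R=AB$, where $B$ has leading coefficient $\pm1$ and $B(0)>0$.

If $b_->0$, give $B$ the roots supplied by Lemma A.3 for the left group. Put $x_-=u_{b_-}/2$, and add a root at $x_-$ if this is needed to make $R$ positive near $-\infty$. If $b_+>0$, treat the right group by reflection, making $R$ negative near $+\infty$. If $j=q$, then $B=1$.

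All roots of $B$ are bounded and have modulus $\gtrsim L$. Its degree $e$ satisfies

$$e\le c(b_-)+c(b_+),\qquad c(0)=0,\quad c(1)=2,\quad c(2)=3,\quad c(b)=2b-2\ \ (b\ge3).\tag{A.5}$$

In particular $n+e\le2k$. If $b_-$ and $b_+$ are both positive, then $R$ has odd degree, so $n+e$ is even.

*Step 4: a lower bound for $\int RD$.* We have $B(x)=B(0)(1+o(1))$ for $|x|\lesssim\ell$, and for all $x$,

$$|R'(x)|\lesssim B(0)\,\ell^{n-2}(1+|x|/\ell)^{2k}.$$

Let $P'=R$. Taylor's formula, $E\xi=0$ and (A.4) give

$$\begin{aligned}\int RD_G&=\sum_{i\in G}\int_{u_i}^{v_i}R-\sum_{i\in G}\{EP(u_i+\sqrt s\,\xi)-P(u_i)\}\\ &\ge B(0)\big(\tfrac12I-Cs\ell^{n-2}\big)\gtrsim B(0)W^n.\end{aligned}$$

Suppose $b_->0$. On $(-\infty,x_-)$, the polynomial $R$ is the polynomial $S_-$ of the left group multiplied by factors $z-x$ with $z\ge x_-$. The product of these factors, set to zero on $[x_-,\infty)$, is nonnegative and nonincreasing. Lemma A.3 gives $\int_{-\infty}^{x_-}RD_-\ge0$.

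For $x\ge x_-$ put $t=x-2x_-$, so that $t\ge|x|$ and $t\gtrsim L$. Then $|D_-(x)|\le k\Phi(-t/\sqrt s)$ and $|R(x)|\lesssim B(0)t^{n-1}(t/L)^e$. Hence

$$\int_{x_-}^\infty|RD_-|\lesssim B(0)s^{n/2}\ll B(0)W^n.$$

The right group is handled by reflection. By (A.1),

$$\Delta\gtrsim B(0)W^n.\tag{A.6}$$

*Step 5: counting degrees.* If $j=q$, then (A.6) gives $\Delta\gtrsim W^k$, a contradiction. Otherwise $b=k-m\ge1$. We claim that some $(m',T)\in\mathcal A_k$ satisfies $m\le m'$ and $n+e\le T$. By (A.5) there are three cases.

- If $b\ge4$, then $e\le2b-2$. Take $(m,2k-m-2)$.
- If $b\le3$ and one of $b_\pm$ is zero, then $e\le b+1$. Take $(k-1,k+1)$.
- If $b\le3$ and both are positive, then $e\le b+2$ and $n+e$ is even. Take $(k-1,k+1)$ for odd $k$, and $(k-2,k+2)$ for even $k$.

Since $W\ll L\lesssim1$, relations (A.6) and (A.3) give

$$\Delta\gtrsim(W/L)^nL^{n+e}\gtrsim W^{m'}L^{T-m'},\qquad s\gtrsim W^{m'}L^{2-m'}.$$

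Eliminating $L$, we get $\Delta^{m'-2}s^{T-m'}\gtrsim W^{m'(T-2)}$. This is again a contradiction. ∎

### A.3. Proposition 2.1(iii) and (iv)

**Lemma A.4.** *Let $m\ge2$. Suppose that $(b,d)=(1,0)$, or that $(b,d)=(2,0)$ with $m$ even, or that $b\ge3$ and $d=2$. Then there are distinct nonzero reals $x_1,\dots,x_b$ and a real polynomial $q$ of degree $d$, with $q(0)\ne0$, such that $\omega(x)=\prod_i(x-x_i)$ satisfies*

$$x_i^m\,\omega'(x_i)^2=q(x_i),\qquad 1\le i\le b.\tag{A.7}$$

*Proof.* In the first two cases take the nodes $\{1\}$ and $\{-1,1\}$. In the third, write $b=3+2n+\iota$ with $\iota\in\{0,1\}$. Let $t$ be small and put $\epsilon=t^m$. We use the following nodes:

- the triple $1-\epsilon,\ 1,\ 1+\epsilon$;
- the pairs $c_l\pm\epsilon w_l$, where $0<c_1<\dots<c_n<1$ and $w_l>0$;
- the point $\kappa t^2$ with $\kappa>0$, if $\iota=1$.

Write $\omega=\tau\pi$, where $\tau=(x-1)\{(x-1)^2-\epsilon^2\}$, and put $G=x^m\pi^2$. The quadratic that satisfies (A.7) at the triple is $q=\epsilon^2\tilde q$, where

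$$\tilde q=\epsilon^2G(1)+2\epsilon\{G(1+\epsilon)-G(1-\epsilon)\}(x-1)+\{2G(1+\epsilon)+2G(1-\epsilon)-G(1)\}(x-1)^2.$$

At $t=0$ this equals $3G(1)(x-1)^2$.

Let $\pi_l$ be $\pi$ with the $l$-th pair of roots removed, and put $H_l=\tilde q/(x^m\tau^2\pi_l^2)$. At that pair, (A.7) reads $H_l(c_l\pm\epsilon w_l)=4w_l^2$. For $t>0$ this is equivalent to

$$\int_{-1}^1(\log H_l)'(c_l+\epsilon w_ly)\,dy=0,\qquad 4w_l^2=H_l(c_l+\epsilon w_l).\tag{A.8}$$

If $\iota=1$, the remaining equation is $\kappa^m=\{\tilde q/(\tau^2\pi_0^2)\}(\kappa t^2)$, where $\pi_0=\pi/(x-\kappa t^2)$.

All these equations are smooth at $t=0$. There the first equations in (A.8) say that $c$ is a critical point of

$$(m+2\iota)\sum_l\log c_l+4\sum_l\log(1-c_l)+4\sum_{l<l'}\log(c_{l'}-c_l).$$

This is the electrostatic problem of Stieltjes (Szegő [13], Section 6.7). The function has a negative definite Hessian and tends to $-\infty$ at the boundary, so it has a nondegenerate critical point. At $t=0$ the other equations express $4w_l^2$ and $\kappa^m$ as positive functions of $c$ alone. The Jacobian in $(c,w,\kappa)$ is therefore block triangular and invertible.

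The implicit function theorem gives a solution for small $t>0$. (If $b=3$, there are no equations to solve.) Its nodes are distinct and positive, $\deg q=2$, and $q(0)>0$. ∎

Take $m,b,d$ as in the lemma, and put $k=m+b$ and $T=m+2b-d$. By (A.7),

$$\frac{q(z)}{z^m\omega(z)^2}=\sum_{n=1}^m\frac{\gamma_n}{z^n}+\sum_{i=1}^b\Big\{\frac1{(z-x_i)^2}+\frac{\beta_i}{z-x_i}\Big\},\qquad \beta_i=\frac{q'(x_i)}{q(x_i)}-\frac m{x_i}-\frac{\omega''(x_i)}{\omega'(x_i)},$$

with $\gamma_m\ne0$. This function is $O(|z|^{-T})$ at infinity. If $P=\sum p_nx^n$ has degree less than $T$, the residues of its product with $P'$ therefore sum to zero:

$$\sum_{n=1}^mn\gamma_np_n+\sum_{i=1}^b\{P''(x_i)+\beta_iP'(x_i)\}=0.\tag{A.9}$$

We perturb this identity into an exact matching of moments. Put

$$s=\epsilon^m,\qquad a_i^0=-\beta_i/2,\qquad c_n^0=-n\gamma_n/2+m1_{\{n=2\}}.$$

Fix $y\in\mathbb R^m$ with entries so widely spaced that $\prod_l(x-y_l)-c_m^0/m$ has $m$ simple real roots. By Newton's identities, the equations

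$$\sum_l\tilde y_l^{\,n}-\sum_ly_l^n=\epsilon^{m-n}c_n,\qquad 1\le n\le m,$$

define a real increasing vector $\tilde y$, smooth in $(\epsilon,c)$ near $(0,c^0)$.

For $(a,w)$ near $(a^0,x)$, let $u$ consist of the points $\epsilon y_l$ and $w_i$. Let $v$ consist of the points $\epsilon\tilde y_l$ and $w_i+sa_i$. For every polynomial $P$, the quotient $\nu(P)/s$ extends smoothly to $\epsilon=0$, where it equals

$$\sum_{n=1}^mc_np_n-mp_2+\sum_{i=1}^b\{a_iP'(w_i)-\tfrac12P''(w_i)\}.\tag{A.10}$$

By (A.9), this vanishes at $(c^0,a^0,x)$ whenever $\deg P<T$.

We check that the derivative of $(\nu(x^n)/s)_{1\le n<T}$ in $(c,a,w)$ is onto at this point. Otherwise there is a nonconstant $P$ of degree less than $T$ for which all partial derivatives of (A.10) vanish. The derivatives in $c$ and $a$ give $P'=x^m\omega R$, with $R\ne0$ and $\deg R\le b-d-2$. The derivatives in $w$ give $P'''(x_i)+\beta_iP''(x_i)=0$. After substituting for $\beta_i$, this says that

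$$2xqR'+(mq+xq')R$$

vanishes at all $b$ nodes. Its degree is at most $b-2$, so it is the zero polynomial. But its coefficient of degree $d+\deg R$ is $2\deg R+m+d$ times the leading coefficient of $qR$, a contradiction.

The implicit function theorem now gives, for all small $\epsilon>0$, parameters tending to $(c^0,a^0,x)$ for which $\nu(x^n)=0$ whenever $n<T$. Smoothness gives $\nu(x^n)=O(s)$ for every $n$.

If $m\ge3$, then $c_m^0\ne0$, so the limit of $\tilde y$ differs from $y$. The inner points occupy the same positions in the ordered vectors $u$ and $v$, and hence $W\gtrsim\epsilon=s^{1/m}$. The choices $b=1$, $b=2$ and $b\ge4$ give the three families in (2.2). This proves (iv).

For (iii) with $k\ge3$, take $m=2$ and $b=k-2$, so that $T=r_k$. Fix a small $s$ and rescale it to 1. We have $u\ne v$, since $u=v$ would give $\nu(x^2)=-k$. For $k=2$ take $u=(0,0)$ and $v=(-1,1)$. For $k=1$ take $u=v=0$. ∎

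### A.4. Densities and moments of clusters

Put $J=K(K+2)$ and $\|\nu\|=\max_{n\le J}|\nu(x^n)|$.

**Lemma A.5.** *Let $k\le K$, $u,v\in[-M,M]^k$ and $s\le1$. If $\psi$ is smooth and all its derivatives have polynomial growth, then*

$$|\nu(\psi)|\lesssim\|\nu\|\,\max_{l\le J}E\sup_{|y|\le M+\sqrt s|\xi|}|\psi^{(l)}(y)|.$$

*Proof.* Interpolate at $v_1,\dots,v_k$, counted with multiplicity, to write $\psi=P_0+\omega\chi$. Here $\omega=\prod_i(x-v_i)$, $\deg P_0<k$, and $\chi(x)=\psi[v_1,\dots,v_k,x]$ is a divided difference. By the Hermite–Genocchi formula, $|\chi^{(l)}(x)|$ is at most the supremum of $|\psi^{(k+l)}|$ on the convex hull of $x$ and the $v_i$.

Let $Uf(x)=Ef(x+\sqrt s\,\xi)$. Gaussian integration by parts gives $U(xf)=(x+s\,d/dx)Uf$. Hence $U(\omega\chi)(u_i)$ depends only on the derivatives of $U\chi$ of order at most $k$ at $u_i$.

Let $P_1$ be the Hermite interpolant of $U\chi$ at $u_1,\dots,u_k$, each repeated $k+1$ times. On polynomials of degree less than $k(k+1)$, the operator $U$ has a uniformly bounded inverse. Since $\omega(v_i)=0$, we obtain

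$$\nu(\psi)=\nu(P_0+\omega\,U^{-1}P_1).$$

The polynomial on the right has degree at most $J$. By Newton's interpolation formula, its coefficients are bounded by a constant times the maximum in the statement. ∎

Let $\mathcal B(\rho_0)$ be the set of $\vartheta\in\mathcal T$ within $\rho_0$ of $(\theta^0,\eta_0)$ in every coordinate. Take two of its elements, written as $(u,\eta+s)$ and $(v,\eta)$ with $s\ge0$, and let $g,\tilde g$ be their densities. Let $\nu$ be the functional (2.4) for all $K$ means. Let $\nu_a$ be the one for the $a$-th cluster after subtracting $\mu_a$. Put $\Delta_*=\max_a\|\nu_a\|$, and let $H$ denote Hellinger distance.

**Lemma A.6.** *If $\rho_0$ is small enough, then*

$$\Delta_*\lesssim\max_{n<p(J+1)}\Big|\int x^n(g-\tilde g)\Big|\lesssim H(g,\tilde g)\lesssim\Delta_*,\tag{A.11}$$

$$|g(x)-\tilde g(x)|\lesssim\Delta_*\,e^{-x^2/(3\eta_0)}.\tag{A.12}$$

*Proof.* Rescale a cluster by $\sqrt{2\rho_0}\le1$ and apply Lemma A.5 to $x^n$. For $n>J$ this gives $|\nu_a(x^n)|\le C_n\sqrt{\rho_0}\,\|\nu_a\|$.

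Given $a$ and $n\le J$, choose $P$ of degree less than $p(J+1)$ that agrees to order $J$ with $(x-\mu_a)^n$ at $\mu_a$, and with zero at the other centers. Then

$$|\nu(P)-\nu_a(x^n)|\le C\sqrt{\rho_0}\,\Delta_*,$$

with $C$ independent of $\rho_0$. For small $\rho_0$ it follows that $\Delta_*\lesssim\max_{n<p(J+1)}|\nu(x^n)|$.

Since $K(\tilde g-g)=\nu*\phi_\eta$, the moments of $\nu$ are bounded linear combinations of the moments of $\tilde g-g$ of no higher order. This proves the first inequality in (A.11). The second is the Cauchy–Schwarz inequality.

Assume also that $\rho_0\le\eta_0/20$, and apply Lemma A.5 to $\psi(y)=\phi_\eta(x-y)$. Because $(x-y)^2\ge\frac56x^2-5y^2$,

$$|\psi^{(l)}(y)|\lesssim e^{-2(x-y)^2/(5\eta_0)}\le e^{-x^2/(3\eta_0)}e^{2y^2/\eta_0}.$$

As $s\le\eta_0/10$, the expectation of $\exp\{2(M+\sqrt s|\xi|)^2/\eta_0\}$ is bounded. Since $\|\nu\|\lesssim\Delta_*$, we obtain (A.12).

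Finally, $g(x)\gtrsim e^{-3x^2/(5\eta_0)}$ on $\mathcal B(\rho_0)$, so

$$\int e^{-2x^2/(3\eta_0)}/g(x)\,dx\lesssim1.\tag{A.13}$$

The last inequality in (A.11) follows from $H^2\le\int(g-\tilde g)^2/g$. ∎

### A.5. Proof of Theorem 2.2

Take $\rho\le\rho_0/2$.

*The Hellinger risk of the MLE.* We use the following case of van de Geer [14], Theorem 7.4. Let $g_0$ be the true density and $\bar g=(g+g_0)/2$. Suppose that, for $0<\epsilon\le\delta$, the class $\{\sqrt{\bar g}:H(\bar g,g_0)\le\delta\}$ is covered by $(C\delta/\epsilon)^C$ brackets of $L^2$ size $\epsilon$. Then the MLE $\hat g$ satisfies

$$\Pr\{H(\hat g,g_0)>\delta\}\le c\,e^{-N\delta^2/c^2}\qquad\text{for }\delta\ge C'N^{-1/2},$$

where $c$ is universal and $C'$ depends only on $C$.

We verify the hypothesis uniformly for true parameters in $\mathcal B(\rho)$. Recall that $H(g,g_0)\le4H(\bar g,g_0)$. The model is identifiable, by Proposition 2.1 with $\Delta=0$. By compactness there is thus a $\delta_0>0$ such that $H(g,g_0)\le4\delta_0$ places the parameter of $g$ in $\mathcal B(\rho_0)$.

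For $\delta\le\delta_0$, the vectors of moments of order less than $p(J+1)$ of the densities concerned lie in a cube of side $O(\delta)$. Choose a $c_1\epsilon$-net among these vectors, with $c_1$ a small constant. We have $|\sqrt{\bar g_1}-\sqrt{\bar g_2}|\le|g_1-g_2|/\sqrt{g_0}$, so (A.11)–(A.13) turn this net into the required brackets.

For $\delta>\delta_0$ a net in $\mathcal T$ suffices, because $\sqrt{g(x|\vartheta)}$ is Lipschitz in $\vartheta$ with a square integrable Lipschitz constant. The same brackets serve when the variance is restricted. Hence

$$\sup_{\vartheta\in\mathcal B_N}E_\vartheta H^2(\hat g,g_0)\lesssim N^{-1}.\tag{A.14}$$

*Upper bounds.* By (A.14), the MLE lies outside $\mathcal B(\rho_0)$ with probability $O(1/N)$, and the losses are bounded. On the complementary event, apply Lemma A.6 to the MLE and the true parameter. With $X=1+\sqrt N H(\hat g,g_0)$, we get $\Delta_*\lesssim XN^{-1/2}$.

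Proposition 2.1(i), applied to a smallest cluster, gives $s=|\hat\eta-\eta|\lesssim XN^{-1/r_h}$. Also $s\lesssim N^{-\lambda/2}$. Thus $s\lesssim XN^{-\lambda_*/2}$.

For $k_a\ge2$, Proposition 2.1(ii) applied to the $a$-th cluster now gives

$$d_a(\hat\theta,\theta)\lesssim XN^{-\alpha(k_a,\lambda_*)/2}.$$

For $k_a=1$ the same bound follows from $d_a=|\nu_a(x)|$. Since $EX\lesssim1$, the upper bounds follow.

*Lower bounds.* Put $\delta=\kappa N^{-1/2}$, with $\kappa>0$ a small constant. By (A.11), two parameters in $\mathcal B_N$ with $\Delta_*\lesssim\delta$ give sample laws at total variation distance at most $1/2$. By Le Cam's two-point argument, the minimax risk is then at least a constant times their distance. We exhibit such a pair for each term of (2.3).

For the term $1/k$, where $k=k_a$, take the root vectors of two monic polynomials of degree $k$ that have real roots and differ by a nonzero constant. Their power sums of order less than $k$ agree. Scale both vectors by $\delta^{1/k}$ and shift them by $\mu_a$. Keep the other means and the variance at their central values. Then $\Delta_*\lesssim\delta$ and $d_a\gtrsim\delta^{1/k}$. This includes the case $k=1$.

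For the other terms use the variances $\eta_0+s$ and $\eta_0$, where $s=\delta^{\lambda_*}$. For small $\kappa$ we have $s\le\rho N^{-\lambda/2}$. At every center $\mu_{a'}$ place the pair from Proposition 2.1(iii), scaled by $\sqrt s$. Then

$$\|\nu_{a'}\|\lesssim s^{r_{k_{a'}}/2}\le s^{r_h/2}\le\delta.$$

This proves the lower bound for the variance. It also gives $d_a\gtrsim\sqrt s$ when $k_a\ge2$, which is the term $\lambda_*/2$.

Finally, suppose that the term of some $(m,T)\in\mathcal A_{k_a}$ is smaller than both $1/k_a$ and $\lambda_*/2$. Define $L$ by $sL^{T-2}=\delta$. The first of these two inequalities forces $\lambda_*<1$, so $L\to0$. The second says that $(sL^{m-2})^{1/m}\gg\sqrt s$, so $s/L^2\to0$.

In the preceding construction, replace the pair at $\mu_a$ by the pair from Proposition 2.1(iv) with variance difference $s/L^2$, scaled by $L$. Both parameters lie in $\mathcal B_N$ for large $N$, and

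$$\|\nu_a\|\lesssim(s/L^2)L^T=\delta,\qquad d_a\gtrsim L(s/L^2)^{1/m}=\delta^{\{m-2+\lambda_*(T-m)\}/\{m(T-2)\}}.$$

This completes the proof. ∎

### A.6. Proof of Corollary 3.2

Choose a finite set $\mathcal E$ of more than $(d-1)K^2$ unit vectors with three properties. Each $e\in\mathcal E$ gives distinct projections of the cluster centers. Any $d$ of the vectors are linearly independent. The matrices $ee^\top$ span the symmetric matrices. For $d\ge2$, a sufficiently large generic set will do.

Choose the parameter in the neighborhood whose projected moments, of order less than $p(J+1)$ and in the directions of $\mathcal E$, are closest to the sample moments. Its projected moments differ from the true ones by $O(N^{-1/2})$ in $L^2$.

Each projection is a model (1.1) with the same multiplicities. The first inequality in (A.11) and Proposition 2.1 therefore give the stated rates for $e^\top\Sigma e$ and for the projected clusters. The spanning property gives the rate for $\Sigma$.

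By linear independence, there is a $c>0$ such that any vector $x$ has $|e^\top x|<c|x|$ for at most $d-1$ members of $\mathcal E$. Some $e$ thus satisfies $|e^\top x|\ge c|x|$ for all $K^2$ differences $x$ between a fitted mean and a true mean. Matching the means in that direction gives the upper bound for $d_a$.

For the lower bounds, transform linearly so that $\Sigma_0$ is the identity, and carry out the constructions of Section A.5 in the first coordinate. The two versions of each cluster then differ only in a univariate factor. By Lemma A.6 for a single cluster, their Hellinger distance is $O(\delta)$. By convexity of $H^2$ the same holds for the full mixtures, and Le Cam's argument applies as before. ∎
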